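# Change Point Analysis of Correlation at Arbitrarily Many Lags in Non-stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual-based CUSUM test of Dette, Wu and Zhou for constant autocorrelation allows a time-varying mean and variance, but its theory covers only a fixed set of lags. This paper treats a set of $l$ lags that may depend on the sample size $n$ and may contain all $n-1$ lags. We assume a smooth mean, a piecewise smooth variance, short-range dependence, a moment of order larger than four, and a non-degeneracy condition. The usual Gaussian approximation holds if $l=o(n)$, and this range is sharp. For $l$ of order $n$ we derive a different limit. One bootstrap procedure gives an asymptotically exact test in both regimes. It detects a single interior change whose Euclidean size is of larger order than $l^{1/4}n^{-1/2}$.

## 1 Introduction

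Testing the stability of a correlation structure is an old problem in change point analysis (see Aue and Horváth, 2013, for a review). Procedures such as that of Wied et al. (2012) require the mean and variance to be essentially constant under the null hypothesis. Dette, Wu and Zhou (2019), called DWZ below, removed this restriction. They estimate both functions nonparametrically and use the Euclidean norm of a vector of CUSUM processes, one for each lag. Their Theorems 3.1 and 3.2 concern the limit law and a bootstrap for fixed lags and piecewise locally stationary errors with eight moments. Mies (2023) obtained a general theory for a fixed number of parameters that allows much rougher means and variances. For autocorrelations his limit theorem needs more than four moments of the series, and his bootstrap more than eight.

Several authors let the number of lags grow in related problems. Xiao and Wu (2014) proved asymptotic normality of the Box–Pierce statistic for stationary processes with eight moments and $l=O(n^\beta)$, $\beta<1$. Ding and Zhou (2023) test correlation stationarity through autoregressions of slowly increasing order, and Gupta and Seo (2023) study breaks in regressions of growing dimension. Bai and Wu (2023) construct maximum-type confidence bands for many correlation curves. General Gaussian approximations for non-stationary vectors were given by Liu et al. (2025) and by Mies and Steland (2023), whose sequential coupling needs a dimension below $n^{1/4}$. To our knowledge, no available result covers the statistic of DWZ up to $l=o(n)$, or with proportionally many lags.

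The present paper treats this whole range. Two difficulties arise. First, the squared statistic is of order $l$ while its fluctuations are of order $\sqrt l$. The effect of the nonparametric estimates must therefore be found to relative accuracy $l^{-1/2}$. Second, for $l$ of order $n$ the lagged products no longer behave like a Gaussian vector.

Section 2 introduces the model, which contains that of DWZ and needs only a moment of order $\iota>4$. Section 3 gives the distribution of the statistic for $l=o(n)$ and for $l$ of order $n$, together with a bootstrap that is valid in both cases and a power result. Section 4 shows that the two regimes really differ. All results require the smoothness and bandwidth conditions stated below, and the general theorems also require a non-degeneracy condition. We do not cover the rough means and variances of Mies (2023). Proofs are collected in the Appendix.

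## 2 Non-stationary processes with a piecewise smooth variance

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. The Kolmogorov distance between the laws of two random variables is $d_K$. Let $\{\varepsilon_i\}$ be i.i.d. and $\mathcal F_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$. Let $\mathcal F_i^*$ be obtained by replacing $\varepsilon_0$ with an independent copy. The observations are
$$Y_i=\mu(t_i)+e_i,\qquad t_i=i/n,\quad i=1,\dots,n. \tag{2.1}$$

**Definition 2.1.** A centered array $\eta_i=G_{i,n}(\mathcal F_i)$, $i\in\mathbb Z$, is *geometrically dependent of order $\iota$* if $\sup_{i,n}\|\eta_i\|_\iota<\infty$ and, for some $\chi\in(0,1)$,
$$\sup_{i,n}\|G_{i,n}(\mathcal F_k)-G_{i,n}(\mathcal F_k^*)\|_\iota=O(\chi^k).$$

This is the dependence measure of Wu (2005). No continuity in $i$ is required. We use the following conditions.

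**(A1)** $e_i=\sum_{s=0}^n a_{i,s}\eta_{i-s}$, where $\{\eta_i\}$ is geometrically dependent of some order $\iota>4$. The coefficients may depend on $n$, but $|a_{i,s}|\le\bar a_s$ for a fixed sequence with $\sum_s s\,\bar a_s<\infty$.

**(A2)** $\mu\in C^2[0,1]$ and $\sigma_i^2:=\operatorname{Var}(e_i)=\sigma^2(t_i)$. The function $\sigma^2$ has an unknown finite number, possibly zero, of jumps $\tau_s\in(0,1)$. Between them it is the restriction of a positive function in $C^2[0,1]$.

**Example 2.1.** The piecewise locally stationary (PLS) errors of Zhou (2013) and DWZ satisfy (A1) with $a_{i,s}=\mathbf 1(s=0)$. General coefficients also allow polynomially decaying correlations.

**Remark 2.1.** With fewer than four moments the lagged products need not have a variance. An example is $e_i=\varepsilon_i\varepsilon_{i-1}$ with centered $\varepsilon_i$ and $E\varepsilon_0^4=\infty$.

## 3 Tests for changes in correlations at many lags

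Let $\mathcal L=\mathcal L_n\subset\{1,\dots,n-1\}$ have $l\ge1$ elements. Put $\rho_{i,k}=\operatorname{Corr}(Y_i,Y_{i+k})$ for $i+k\le n$, and $\rho_{i,k}=0$ otherwise. The null hypothesis is
$$H_0:\ \rho_{i,k}=\rho_k\quad\text{for all }k\in\mathcal L,\ 1\le i\le n-k. \tag{3.1}$$

Let $\hat\mu$ be the local linear estimator with kernel $K$ and bandwidth $b_n$, and let $\hat e_i=Y_i-\hat\mu(t_i)$. To locate the variance jumps, take $L=\lfloor n^{2/3}\rfloor$ and
$$\mathcal M(i)=\frac1L\Big(\sum_{j=i+1}^{i+L}\hat e_j^2-\sum_{j=i-L+1}^{i}\hat e_j^2\Big),\qquad L\le i\le n-L.$$
Select a maximizer of $|\mathcal M|$, discard all indices within distance $2L$ of it, and repeat as long as the maximum exceeds $1/\log n$. The selected points split the sample into segments. On each segment let $\hat\sigma_i^2$ be the local linear fit to the $\hat e_i^2$ with bandwidth $c_n$.

**(A3)** $K$ is a symmetric density supported on $[-1,1]$ and Lipschitz on $\mathbb R$. For some $\epsilon>0$,
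$$n^{-1/4+\epsilon}\le b_n=o(n^{-3/16}),\qquad n^{-1/2+\epsilon}\le c_n=o(n^{-1/4}).$$

The bandwidth conditions of DWZ imply $n^{-2/9}\ll b_n\ll n^{-3/16}$ and $n^{-2/5}\ll c_n\ll n^{-1/4}$, so they are covered.

**Lemma 3.1.** *Under (A1)–(A3), with probability tending to one, exactly one point $\hat k_s$ is selected for each jump and no other point is selected. Moreover, $\hat k_s-n\tau_s=O_P(1)$.*

Put $X_i=e_i/\sigma_i$ and $\hat X_i=\hat e_i/\hat\sigma_i$, both zero for $i>n$. With $g_j(i)=\mathbf 1(i\le j)-j/n$, the CUSUM statistic is
$$\hat T_n=\max_{0\le j\le n}\Big|\Big(\sum_{i=1}^n g_j(i)\hat X_i\hat X_{i+k}\Big)_{k\in\mathcal L}\Big|. \tag{3.2}$$
DWZ divide by $\hat\sigma_i^2$ instead of $\hat\sigma_i\hat\sigma_{i+k}$. For fixed lags this makes no asymptotic difference (Section A.6).

Let $\bar\rho_k=n^{-1}\sum_{i=1}^n\rho_{i,k}$. Let $(\mathbf U_j)_{0\le j\le n}$ be a centered Gaussian sequence in $\mathbb R^l$ with the covariance structure of
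$$\Big(n^{-1/2}\sum_{i=1}^n g_j(i)(X_iX_{i+k}-\bar\rho_kX_i^2)\Big)_{k\in\mathcal L},\qquad 0\le j\le n. \tag{3.3}$$
Write $\mathcal K_n=\max_j|\mathbf U_j|$ and $\nu_j=E|\mathbf U_j|^2$, and let $\gamma=(\gamma_{ii'})$ be the covariance matrix of $X_1,\dots,X_n$.

**(A4)** $\liminf_n\max_j\nu_j/l>0$. Unless $l=o(n)$, also $\liminf_n\lambda_{\min}(\gamma)>0$.

If $l\to\infty$ and, for some $\epsilon>0$, a fixed proportion of the lags is at most $(1-\epsilon)n$, then the eigenvalue condition implies the first one (Section A.6). This applies in particular to $\mathcal L=\{1,\dots,n-1\}$.

For $l$ of order $n$ we need two covariance kernels. On $\{1,\dots,n\}^4$ define
$$F_j(x)=g_j(x_1)g_j(x_3)\,\mathbf 1(x_2-x_1=x_4-x_3\in\mathcal L),$$
and let $\tilde F_j$ be its average over the 24 permutations of the arguments. Let $\mathcal S$ be the $n\times n$ matrix with entries $K((i-i')/(nc_n))/\sum_{h\in\mathbb Z}K(h/(nc_n))$. With sums over $k\in\mathcal L$ and $i,i'\le n-k$, put
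$$f_j(x)=\frac1l\sum_{k,i,i'}g_j(i)g_j(i')\gamma_{ii'}\gamma_{i+k,i'+k}\{\mathbf 1(i=x)+\mathbf 1(i+k=x)\},$$
$$\Lambda_j=\frac1n\sum_{k,i,i'}g_j(i)g_j(i')\big(\gamma_{i+k,i'+k}X_iX_{i'}+\gamma_{ii'}X_{i+k}X_{i'+k}\big)-\frac ln\sum_{x=1}^n(\mathcal Sf_j)(x)X_x^2.$$
The kernels are
$$\Gamma_1(j,j')=24n^{-2}\langle\tilde F_j,\gamma^{\otimes4}\tilde F_{j'}\rangle,\qquad \Gamma_2(j,j')=\operatorname{Cov}(\Lambda_j,\Lambda_{j'}). \tag{3.4}$$
The last term of $\Lambda_j$ is the effect of estimating the variance function.

**Theorem 3.1.** *Assume (A1)–(A4) and $H_0$.*

*(i) If $l=o(n)$, then $d_K(\hat T_n/\sqrt n,\ \mathcal K_n)\to0$.*

*(ii) If $\liminf l/n>0$, then $d_K\big(\hat T_n^2/n,\ \max_j(\nu_j+G_j)\big)\to0$, where $(G_j)$ is centered Gaussian with covariance $\Gamma_1+\Gamma_2$.*

**Remark 3.1.** For fixed lags and PLS errors, part (i) gives a limit of the form in Theorem 3.1 of DWZ, but with the long run covariance of $X_iX_{i+k}-\rho_kX_i^2$. The covariance printed there omits the second term, which is present even if the variance jumps are known. For a Gaussian AR(1) process with coefficient $\phi$ and lag one, the two long run variances are $1-\phi^2$ and $(1+4\phi^2-\phi^4)/(1-\phi^2)$. The need for such a term is not new; see Demetrescu and Wied (2019) and Mies (2023).

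We now turn to critical values. Split the indices into consecutive blocks of length $m$ and draw independent symmetric signs, one for each block. Let $R_i$ be the sign of the block containing $i$. For $k\ge0$ define
$$\omega(i,k)=\begin{cases}R_i&\text{if $i$ and $i+k$ lie in the same block,}\\ R_iR_{i+k}&\text{otherwise.}\end{cases}$$
With $H=\lceil\sqrt m\,\rceil$ and $\hat\rho_k=\mathbf 1(k\le H)\sum_i\hat X_i\hat X_{i+k}/\sum_i\hat X_i^2$, put
$$T_n^*=\max_j\Big|\Big(\sum_{i=1}^ng_j(i)\{\omega(i,k)\hat X_i\hat X_{i+k}-R_i\hat\rho_k\hat X_i^2\}\Big)_{k\in\mathcal L}\Big|. \tag{3.5}$$
Block multipliers go back to Shao (2011) and Zhou (2013), and products of multipliers to Dehling and Mikosch (1994). We combine them because the monomial $X_iX_{i+k}X_{i+h}X_{i+h+k}$ enters the squared norm both at lag $k$ and at lag $h$. For long lags, (3.5) gives both occurrences the same sign.

**Algorithm 3.1.**

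1. Compute $\hat T_n$.
2. Generate $B$ conditionally independent copies of $T_n^*$, and let $B^*$ be the number of them that are at least $\hat T_n$.
3. Reject $H_0$ if $\hat p=(1+B^*)/(1+B)\le\alpha$.

**Theorem 3.2.** *Assume (A1)–(A4), $H_0$, $m/\sqrt l\to\infty$ and $m=o(n^{2/3})$. No further restriction is placed on $\mathcal L$. For every fixed $B$, $\hat p$ converges in law to the uniform distribution on $\{1/(B+1),\dots,1\}$. Moreover, $P(T_n^*\ge\hat T_n\mid Y_1,\dots,Y_n)$ converges in law to the uniform distribution on $[0,1]$.*

The choice $m=\lfloor n^{3/5}\rfloor$ meets the conditions on $m$ for every lag set. For the power, consider a single change $\theta=\theta_n\in\mathbb R^l$ at a fixed time $t_0\in(0,1)$, in the sense that
$$\frac1n\sum_{k\in\mathcal L}\Big(\sum_{i=1}^n|\rho_{i,k}-\rho_k-\theta_k\mathbf 1(i>nt_0)|\Big)^2\to0. \tag{3.6}$$

**Theorem 3.3.** *Assume the conditions of Theorem 3.2, with (3.6) in place of $H_0$. If $n|\theta|^2/\sqrt l\to\infty$, then $P(T_n^*\ge\hat T_n)\to0$. Hence the test is consistent whenever $\alpha\ge1/(B+1)$.*

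**Remark 3.2.** Under (A1) and (A2), $H_0$ implies (3.6) with $\theta=0$. The proofs of Theorems 3.1 and 3.2 use only this approximate form of the null hypothesis.

## 4 The range of the Gaussian approximation

For uncorrelated errors the limit in Theorem 3.1(ii) can be computed. It does not involve their higher order structure.

**Corollary 4.1.** *Assume (A1)–(A3) and let the errors be uncorrelated.*

*(i) If $\mathcal L=\{1,\dots,n-1\}$, then*
$$\sqrt n\Big(\frac{\hat T_n^2}{n^2}-\frac4{27}\Big)\xrightarrow{\mathcal D}N\Big(0,\frac{104}{2187}\Big),\qquad \sqrt n\Big(\frac{\mathcal K_n^2}{n}-\frac4{27}\Big)\xrightarrow{\mathcal D}N\Big(0,\frac{112}{2187}\Big).$$

*(ii) If $\mathcal L=\{1,\dots,\lfloor\lambda n\rfloor\}$ with $0<\lambda\le1/4$, then $\liminf_n d_K(\hat T_n/\sqrt n,\mathcal K_n)>0$.*

Thus $l=o(n)$ in Theorem 3.1(i) cannot be replaced by $l\le\lambda n$ for any $\lambda>0$, whereas the bootstrap remains valid. The discrepancy comes from the repeated monomials described above. The same effect enters the variance of the merit factor of a random sign sequence (Borwein and Lockhart, 2001).

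## Appendix: Proofs

Throughout, $C$ and $\epsilon$ are positive constants that may change from line to line. "Bounded" means uniformly in $n$, and estimates involving $j$ are uniform in $j$. For a sequence $h$ we write $|h|_1=\sum|h_i|$, $|h|_\infty=\max|h_i|$ and $|h|_n=(n^{-1}\sum h_i^2)^{1/2}$.

We use two maximal inequalities. The maximum of polynomially many variables with bounded moments of every order is $O_P(n^{\epsilon})$ for every $\epsilon>0$; we call this the *union bound*. If $E(\sum_{i\in I}z_i)^2\le C|I|$ for all intervals $I$, then (Móricz, 1976)
$$E\max_{d\le D}\Big(\sum_{i=1}^dz_i\Big)^2\le CD\log^2(2D). \tag{A.1}$$

### A.1 Truncation and covariances

Take $M=n^\vartheta$ with $\vartheta<1/4$ so close to $1/4$ that $nM^{-\iota}\to0$ and $M^{2-\iota}\log n=o(n^{-1/2})$. Let $\psi(x)=\max(-M,\min(x,M))$. Let $\zeta_i\in\{0,\pm1\}$ be independent of each other and of everything else, with
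$$E\zeta_i=-E\psi(\eta_i)/M,\qquad P(\zeta_i\neq0)=|E\zeta_i|\le CM^{-\iota}.$$
Then $\bar\eta_i=\psi(\eta_i)+M\zeta_i$ is centered, bounded by $2M$, and equal to $\eta_i$ except with probability $CM^{-\iota}$. With probability tending to one, replacing $\eta$ by $\bar\eta$ leaves the data unchanged, and we make this replacement. From now on $e_i$, $X_i$, $\gamma$ and $f_j$ refer to the new series. The symbols $\sigma_i,\rho_{i,k},\bar\rho_k,\mathbf U_j,\nu_j$ keep their meaning.

**Lemma A.1.** *For each $s\ge2$ there is a fixed function $\kappa_s$ with $\sum_{\mathbf h}(1+|\mathbf h|)\kappa_s(\mathbf h)<\infty$ and*
$$|\operatorname{cum}(X_i,X_{i+h_2},\dots,X_{i+h_s})|\le M^{(s-4)_+}\kappa_s(\mathbf h).$$
*For $s\le4$ this also holds before truncation. The change in these cumulants caused by truncation, maximized over $i$ and summed over $\mathbf h$, is $o(n^{-1/2})$ for $s=2$ and $o(1)$ for $s=4$.*

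*Proof.* We follow the coupling argument of Wu and Shao (2004). Consider a cumulant of $s$ variables $\bar\eta_i$ whose indices have diameter $d$, and split the indices at their largest gap. In the later group, replace all innovations up to the start of the gap by independent copies. The cumulant then vanishes, and each variable has changed by $O(\chi^{d/s})$ in $L^4$. Expand the cumulant in moments, bound up to four factors in $L^4$ and the others by $2M$. This gives the bound $CM^{(s-4)_+}\chi^{d/s}$. Convolution with $(\bar a_s)$ preserves the weighted summability.

Next, $\|\bar\eta_i-\eta_i\|_q\le CM^{1-\iota/q}$ for $1\le q\le\iota$. By Hölder's inequality covariances change by $O(M^{2-\iota})$, and fourth cumulants by $o(1)$. Together with the geometric decay, the sums are $O(M^{2-\iota}\log n)$ and $o(1)$. ∎

In particular $|\rho_{i,k}|\le\kappa_2(k)$, so $H_0$ implies (3.6) with $\theta=0$.

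Let $\mathcal L_0=\{0\}\cup\mathcal L$ and $P_{i,p}=X_iX_{i+p}-EX_iX_{i+p}$. A *weight* is an array $w(i,p)$ with $i\le n$ and $p\in\mathcal L_0$; sequences are weights that do not depend on $p$. A bounded weight has *mass* $\delta$ if $\sum_i\max_p|w(i,p)|\le\delta n$ or $\sum_i\max_p|w(i-p,p)|\le\delta n$. With the $l\times(l+1)$ matrix $A=(-\bar\rho,I)$, define
$$V_p(w)=n^{-1/2}\sum_iw(i,p)P_{i,p},\qquad Z(w)=AV(w),$$
$$\Sigma(w,w')=E\,Z(w)Z(w')^T,\qquad \mathcal B(w,w')=\langle Z(w),Z(w')\rangle-\operatorname{tr}\Sigma(w,w').$$
For random weights, $\Sigma$ and $\mathcal B$ are defined by bilinear extension. A *path* is a family $(w_j)$ of bounded deterministic weights such that $w_j-w_{j'}$ has mass $C|j-j'|/n$. Examples are $g_j$, $f_j$, $\mathcal Sf_j$, and $\omega g_j$ for given signs.

The covariance of $P_{i,p}$ and $P_{i+h,p'}$ differs from $\gamma_{i,i+h}\gamma_{i+p,i+h+p'}$ by at most $\kappa_2(h+p')\kappa_2(h-p)+\kappa_4(p,h,h+p')$. This bound is summable over $h\in\mathbb Z$ and $p,p'\ge0$. Since also $|\bar\rho_k|\le\kappa_2(k)$,
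$$\Sigma_{kk'}(w,w')=\frac1n\sum_{i,i'}w(i,k)w'(i',k')\gamma_{ii'}\gamma_{i+k,i'+k'}+\text{remainder}. \tag{A.2}$$
The remainder is a sum over $h$, $p\in\{0,k\}$ and $p'\in\{0,k'\}$ of terms $n^{-1}\sum_iw(i,p)w'(i+h,p')r_i$. Here $|r_i|\le\bar r(h,k,k')$ for a fixed summable function $\bar r$.

**Lemma A.2.** *Let $w,w'$ be bounded deterministic weights.*

*(a) If $w$ has mass $\delta$, then $\|\Sigma(w,w')\|\le C\delta$.*

*(b) Truncation changes $\Sigma(g_j,g_{j'})$ by $o(1)$ in operator norm and by $o(\sqrt l)$ in trace. The same holds for the passage from $\Sigma(g_j,g_{j'})$ to $\Sigma(\omega g_j,\omega g_{j'})$, uniformly over all signs.*

*(c) For constants $z_i$ and every $p$,*
$$E\max_j\Big(\sum_{i\le j}\omega(i,p)z_i\Big)^2\le C\sum_{\text{blocks }I}\Big(\sum_{i\in I}|z_i|\Big)^2.$$
*Moreover, $E\|\Sigma(\omega w,w')\|_F^2\le Clm/n$.*

*Proof.* By (A.2), the entries in (a) are bounded by $C\delta$ times those of a fixed matrix with bounded row and column sums. This proves (a).

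The first statement of (b) follows from (A.2) and Lemma A.1; the trace changes by $o(l/\sqrt n)+o(1)$. For the second, note that $\omega(i,p)\omega(i+h,p')=1$ unless a block boundary separates $i$ from $i+h$, or $i+p$ from $i+h+p'$. This happens for at most $Cn(|h|+|h+p'-p|)/m$ values of $i$. So the main term of (A.2) changes by $O(1/m)$ in norm and by $O(l/m)$ in trace. The remainder is handled by dominated convergence.

For (c), the sum over a block is the sign of that block times a function of later signs. Doob's inequality for reversed martingales gives the first claim. Applying it to each entry of (A.2) gives the second. ∎

### A.2 Cumulants of the squared norm

The next lemma is the main tool. As in the moment method for Toeplitz matrices (Bryc et al., 2006), it reduces to counting solutions of linear equations.

**Lemma A.3.** *Let $r\ge2$. Let each of $\mathcal Q_1,\dots,\mathcal Q_r$ have the form $l^{-1/2}\mathcal B(w,w')$ or $(l/n)^{1/2}V_0(f)$, with bounded deterministic weights, and let a weight in $\mathcal Q_1$ have mass $\delta$. Let $\operatorname{cum}^G$ be the joint cumulant obtained when the vectors $Z(\cdot)$ are replaced by Gaussian vectors with the same covariances. Put $\operatorname{cum}^G=0$ if the second form occurs. Then, for every $l<n$,*
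$$|\operatorname{cum}(\mathcal Q_1,\dots,\mathcal Q_r)-\operatorname{cum}^G|\le C_r\delta\{n^{-\epsilon}+\mathbf 1(r=2)\,l/n\}.$$

*Proof.* **Step 1: partitions.** Up to an additive constant,
$$\mathcal B(w,w')=n^{-1}\sum(A^TA)_{pp'}w(i,p)w'(i',p')P_{i,p}P_{i',p'},$$
and $|(A^TA)_{pp'}|$ is bounded by a summable function of $p'-p$. Each term has four *slots*, with indices $i,i+p,i',i'+p'$. We call them a *quadruple*, and call $\{1,2\}$ and $\{3,4\}$ its *factors*.

By the product formula for cumulants (Brillinger, 1981, Theorem 2.3.2), the joint cumulant is a sum over partitions $\pi$ of the $4r$ slots into *cells*. Each $\pi$ contributes the product of the cumulants of $X$ over its cells. The partition must connect the $r$ quadruples. By centering, no cell is a singleton or a single factor. Call a cell *private* if it meets only one quadruple, and *shared* otherwise.

Form the graph whose vertices are the cells and whose edges are the factors. Each component has at least two edges. The Gaussian cumulant is the sum over those $\pi$ in which each component has exactly two edges. For all other $\pi$, the number $c$ of components is at most $r-1$.

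The second form equals $l^{-1/2}n^{-1}\sum_{k\in\mathcal L}\sum_if(i)P_{i,0}$. Treat it as a quadruple whose slots 1 and 3 carry $X_i$, and whose slots 2 and 4 form a private dummy cell with index $i+k$. Its component then has at least three edges, so again $c\le r-1$.

**Step 2: counting.** Fix $\pi$ and put $e=\sum_J(|J|-4)_+$, summed over the cells $J$. Fix the index differences within cells and the differences $p'-p$. By Lemma A.1, summing over these costs a factor $CM^e$.

One position $x_J$ per cell remains. Each quadruple imposes an affine equation with linear part
$$x_{J_1}-x_{J_2}-x_{J_3}+x_{J_4}=0, \tag{A.3}$$
where $J_s$ is the cell of its slot $s$. Let $D$ be the dimension of the solution space of these $r$ homogeneous equations.

The map from solutions to the $r$ lags has as its kernel the vectors that are constant on components. So $D-c$ lags determine all the others, and each takes at most $l+1$ values. Given the lags, one index in each component determines all indices. In one component we choose this index so as to use the mass $\delta$. The contribution of $\pi$ is therefore at most
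$$C\delta\,n^{c-r}l^{D-c-r/2}M^e=C\delta\,(l/n)^{r-c-e/4}\,l^{D+e/4-3r/2}\,(M/n^{1/4})^e. \tag{A.4}$$
We shall prove
$$c+e/4\le r,\qquad D+e/4\le3r/2,\qquad D<3r/2\ \text{ if }r\ge3. \tag{A.5}$$
These inequalities give the lemma. If $e>0$, then (A.4) is at most $C\delta n^{-\epsilon}$. If $e=0$ and $c\le r-1$, it is at most $C\delta l/n$, and at most $C\delta\sqrt l/n$ when $r\ge3$.

A component with $k\ge2$ edges contributes at most $2k-4$ to $e$. This proves the first inequality in (A.5).

**Step 3: the second inequality.** Regard the $x_J$ as linear functionals on the solution space. Call $J$ *large* if $|J|\ge4$, and *small* otherwise. Choose a set $\mathcal A$ of small cells that is a basis of the dual space modulo the span of the large cells. Then
$$D+e/4\le|\mathcal A|+\tfrac14\,\#\{\text{slots in large cells}\}.$$
Charge each quadruple $1/4$ for each of its slots in a large cell. Divide a unit charge for each $J\in\mathcal A$ equally among the quadruples that meet $J$. The latter charge is at most $1/2$ per slot.

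A quadruple pays at most $3/2$ if it has two slots in large cells, or one slot in a small cell outside $\mathcal A$. Otherwise at least three of its slots lie in cells of $\mathcal A$, and any other slot lies in a large cell. By independence, the signs in (A.3) must cancel within each cell of $\mathcal A$. Hence the four slots form two pairs in two cells of $\mathcal A$. By connectedness one of these cells is shared, and the quadruple again pays at most $3/2$. Summing over the quadruples proves the claim.

**Step 4: the third inequality.** Now let $\mathcal A$ be any basis of the dual space consisting of cells, and divide unit charges as before. Consider a quadruple that meets $u$ cells. If $u\ge3$, its equation is non-trivial, so at most $u-1$ of them belong to $\mathcal A$. It has no private cell if $u=4$, and at most one otherwise. So it pays at most $3/2$.

Suppose that $D=3r/2$. Then every quadruple pays exactly $3/2$, for every basis. This has three consequences.

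- A quadruple with $u\le3$ has a private cell.
- If $u\ge3$, its cells span a space of dimension $u-1$, and each of its shared cells has a non-zero coefficient in (A.3).
- No cell meets three quadruples. Indeed, each $x_J$ is non-zero, because constant vectors are solutions, and so it belongs to some basis.

Let the quadruples $a$ and $a'$ share a cell $J$. Suppose $a$ has another shared cell $J'$ that $a'$ does not meet. Then $a$ meets at least three cells. Extend the cells of $a$ other than $J'$ to a basis. Exchanging $J$ for $J'$ gives another basis and lowers the charge of $a'$, a contradiction. Hence $a$ and $a'$ have the same shared cells, and no other quadruple meets them. By connectedness, $r=2$. ∎

The Gaussian cumulant is $l^{-r/2}$ times a sum of $2^{r-1}(r-1)!$ traces of products of $r$ matrices $\Sigma$. With Lemma A.2(a) we obtain, if $w$ has mass $\delta$,
$$\|\mathcal B(w,w')\|_q\le C_q\sqrt l,\qquad E\mathcal B(w,w')^2\le C\delta l,\qquad E\mathcal B(w,w')^4\le Cl^2(\delta^2+\delta n^{-\epsilon}). \tag{A.6}$$
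Lemma A.1 similarly gives $EV_0(w)^2\le C\delta$ and $EV_0(w)^4\le C(\delta^2+\delta M^4/n)$.

For $\delta\ge1/n$ both fourth moment bounds are of order $\delta^{1+\epsilon}$. By Kolmogorov's criterion, for any paths the interpolated processes $j/n\mapsto l^{-1/2}\mathcal B(w_j,w_j')$ and $j/n\mapsto V_0(w_j)$ are tight in $C[0,1]$. In particular, such a process is uniformly $o_P(1)$ if its variance tends to zero.

**Lemma A.4.** *Let $w,w',z$ be deterministic with bounded entries, and put $\tilde V_p(w')=n^{-1/2}\sum_iw'(i,p)X_i$. For every $q$,*
$$\|V_p(w)\|_q\le C_q,\qquad \|\langle V(w),z\rangle\|_q+\|\langle V(w),\tilde V(w')\rangle\|_q\le C_q\sqrt l.$$
*If $z$ has at most $N$ non-zero entries and $N\ge\sqrt n$, then $\|\sum_iz_iX_i\|_q\le C_q\sqrt N$.*

*Proof.* Expand an even moment as a sum of products of $k$ centered factors, each a $P_{i,p}$ or an $X_i$, with $s$ slots in total. For a partition $\pi$, define $c$ and $e$ as before. Each component contains at least two factors, so $c+e/4\le k/2$. Each cell has at least two slots, so $|\pi|+e/4\le s/2$. Choosing indices along a spanning forest bounds the contribution of $\pi$ by
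$$Cn^cl^{|\pi|-c}M^e\le C(n/l)^{k/2}l^{s/2}.$$
Take $(k,s)=(q,2q)$ and $(k,s)=(2q,3q)$ for the two inner products. The bound for $V_p$ is the case of a single lag. For the last claim, the cumulant of order $s$ is at most $CNM^{(s-4)_+}\le CN^{s/2}$. ∎

### A.3 The nonparametric estimates

Let $W$ be the matrix of local linear weights with bandwidth $c$, on a segment of length of order $n$. The weights vanish for $|i-i'|>nc$, are $O(1/(nc))$, and reproduce linear functions. They have total variation $O(1/(nc))$ in $i'$, and change by $O((nc)^{-2})$ when $i$ moves by one.

Let $\nabla$ denote first differences within segments, and put $[h]_c=|h|_n+nc|\nabla h|_n$. Then
$$[Wx]_c\le C|x|_n,\qquad |Wx|_1\le C|x|_1.$$
For a $C^2$ function $h$, Taylor's formula gives $|Wh-h|_\infty+nc|\nabla(Wh-h)|_\infty=O(c^2)$. Hence, by Lemma A.4 and the union bound, $U_i=\hat\mu(t_i)-\mu(t_i)$ satisfies
$$|U|_\infty+nb_n|\nabla U|_\infty=o_P(n^{-3/8}). \tag{A.7}$$

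**Proof of Lemma 3.1.** Put $z_i=\sigma_i^2P_{i,0}$ and $k_s=\lfloor n\tau_s\rfloor$, and let $J_s$ be the size of the jump at $\tau_s$. Since $|e_i|\le CM$, (A.7) gives $\hat e_i^2=\sigma_i^2+z_i+o_P(n^{-1/8})$ uniformly in $i$. By (A.1), $\mathcal M$ differs from its analogue for the sequence $\sigma_i^2$ by $o_P(1/\log n)$.

So, with probability tending to one, exactly one point is selected within distance $L$ of each $k_s$, and no other point is selected. This point maximizes $\operatorname{sign}(J_s)\mathcal M$ in that neighbourhood. Uniformly in $|d|\le L$,
$$L\{\mathcal M(k_s+d)-\mathcal M(k_s)\}=-|d|\{J_s+o_P(1)\}+S_d.$$
Here $S_d$ is a fixed linear combination of three sums of $|d|$ consecutive $z_i$, each starting at a fixed point. Apply (A.1) on dyadic ranges. It shows that $\sup_{|d|\ge D}|S_d|/|d|\to0$ in probability as $D\to\infty$, uniformly in $n$. The lemma follows. ∎

The approximations below compare the statistics with quantities that do not depend on the split points. By Lemma 3.1 it suffices to prove them for deterministic split points $k_s+d_s$ with fixed $d_s$. On each segment let $s_i^2$ be the smooth branch of $\sigma^2$ that belongs to it. Then $\beta_i=\sigma_i/s_i$ equals one except at boundedly many indices, and
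$$\hat X_i=v_i(\beta_iX_i-u_i),\qquad v_i=1+\Delta_i=s_i/\hat\sigma_i,\qquad u_i=U_i/s_i.$$

On a segment of length $N$, expand a sequence $h$ in the functions $\cos(\pi r(i-1/2)/N)$, $0\le r<N$. Let $\|h\|_*$ be the sum of the absolute coefficients over all segments. These functions diagonalize $\nabla^T\nabla$, with eigenvalues at least $4r^2/N^2$. The Cauchy–Schwarz inequality with weights $1+c^2r^2$ therefore gives
$$|h|_\infty\le\|h\|_*\le Cc^{-1/2}[h]_c. \tag{A.8}$$

**Lemma A.5.** *We have $\|u\|_*+[\Delta]_{c_n}=O_P(n^{-1/4-\epsilon})$ and $\|\Delta\|_*=O_P(n^{-\epsilon})$. For every path of sequences $(h_j)$,*
$$2n^{-1/2}\sum_ih_j(i)\Delta_i=-V_0(\mathcal Sh_j)+o_P(1). \tag{A.9}$$

*Proof.* The bound for $u$ follows from (A.7) and from (A.8) with $c=b_n$. With $W$ the smoother of bandwidth $c_n$,
$$\hat\sigma^2-s^2=Wz+(Ws^2-s^2)+W(Ee^2-s^2)+W(U^2-2eU).$$
In the norm $[\cdot]_{c_n}$ the four terms are $O_P((nc_n)^{-1/2})$, $O(c_n^2)$, $O(n^{-1/2})$ and $o_P(n^{-3/8})$. So $[\hat\sigma^2-s^2]_{c_n}=O_P(n^{-1/4-\epsilon})$. By (A.8), $\hat\sigma^2-s^2$ tends to zero uniformly. Since $\Delta_i$ is a smooth function of $(\hat\sigma_i^2-s_i^2)/s_i^2$ that vanishes at zero, the bounds for $\Delta$ follow.

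The last three terms of the decomposition are $o_P(\sqrt n)$ in $|\cdot|_1$. This is immediate except for $W(eU)$. There, summation by parts, (A.7), Lemma A.4 and the union bound give
$$|W(eU)|_\infty=O_P\big(n^{\epsilon}(nc_n)^{-1/2}n^{-3/8}\big)=o_P(n^{-1/2}).$$
By Taylor expansion, $|2\Delta+s^{-2}Wz|_1=o_P(\sqrt n)$. So (A.9) holds with $\sigma^2W^T(h_j/s^2)$ in place of $\mathcal Sh_j$.

Away from the ends of the segments, $W$ agrees with $\mathcal S$ and $\sigma_{i'}^2/s_i^2=1+O(c_n)$ within each window. The difference of the two weights is thus a path of mass $O(c_n)$, and its contribution is uniformly $o_P(1)$. ∎

### A.4 A stochastic expansion

Let $\omega$ be either identically one or the bootstrap array. Let $\mathbf Z_j$ be $n^{-1/2}$ times the vector in (3.2) or (3.5), respectively. Put
$$Q_j(\omega)=l^{-1/2}\mathcal B(\omega g_j,\omega g_j)-(l/n)^{1/2}V_0(\mathcal Sf_j).$$
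Let $\Pi$ be the projection onto the lags $k\le H$, and let $j_0=\lfloor nt_0\rfloor$.

**Proposition A.1.** *Assume (A1)–(A3), (3.6), and in the bootstrap case the conditions on $m$. Then $\mathbf Z_j=Z_j^\circ+d_j$, where*
$$|Z_j^\circ|^2=\nu_j+\sqrt l\,Q_j(\omega)+o_P(\sqrt l),\qquad |Z_j^\circ-Z(\omega g_j)|^2=o_P(\sqrt l). \tag{A.10}$$
*For (3.2), $d_j=-\sqrt n\,\theta\,\{n^{-1}\langle g_j,g_{j_0}\rangle+o_P(1)\}$. For (3.5), $d_j=a_j\theta+a_j'\Pi\theta$ with scalars satisfying $\max_j(|a_j|+|a_j'|)=O_P(\sqrt m)$.*

*Proof.* Since $|Z(\omega g_j)|=O_P(\sqrt l)$, adding a vector of norm $o_P(1)$ to $Z_j^\circ$ does not affect (A.10). Put $\hat V_p(w)=n^{-1/2}\sum_iw(i,p)\hat X_i\hat X_{i+p}$. For $w_j=\omega g_j$ define
$$w_j'(i,p)=w_j(i,p)\beta_i\beta_{i+p},\qquad w_j''(i,p)=w_j'(i,p)v_iv_{i+p}.$$
Then $\hat V(w_j)=V(w_j'')+\mathcal R+\mathcal D$, where, with sums over $i\le n-p$,
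$$\mathcal R_p=n^{-1/2}\sum_iw_j(i,p)v_iv_{i+p}(u_iu_{i+p}-\beta_iX_iu_{i+p}-u_i\beta_{i+p}X_{i+p}),$$
$$\mathcal D_p=n^{-1/2}\sum_iw_j''(i,p)\gamma_{i,i+p}.$$
In Steps 1 and 2 we condition on the signs; all bounds there are uniform in them.

**Step 1: $Z(w_j'')$ satisfies (A.10).** The difference $w_j'-w_j$ is a sum of two paths of mass $O(1/n)$. By (A.6), tightness and Lemma A.2(a), passing from $w_j$ to $w_j'$ changes $\mathcal B$ and $\operatorname{tr}\Sigma$ by $o_P(\sqrt l)$.

Next expand each $\Delta$ in the cosine basis. Then $\mathcal B(w_j'',w_j'')-\mathcal B(w_j',w_j')$ is a linear combination of polynomially many forms $\mathcal B$ with bounded deterministic weights. The absolute coefficients sum to $O_P(\|\Delta\|_*)$. By (A.6) and the union bound, this difference is $o_P(\sqrt l)$.

For the trace we use (A.2). Its remainder changes by $O_P(|\Delta|_\infty)$. In its main term, products of two or more $\Delta$'s contribute $O_P(l|\Delta|_n^2)=o_P(\sqrt l)$. The linear terms equal $(2l/n)\sum_xf_j'(x)\Delta_x$, where $f_j'$ is defined like $f_j$ but with the weight $w_j'$.

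The count in the proof of Lemma A.2(b) gives $|f_j'-f_j|_1\le C(1+n/m)$, where the term $n/m$ is absent if $\omega\equiv1$. By (A.9), the linear terms therefore equal $-ln^{-1/2}V_0(\mathcal Sf_j)+o_P(\sqrt l)$. Finally, $\operatorname{tr}\Sigma(w_j,w_j)=\nu_j+o(\sqrt l)$ by Lemma A.2(b). This proves the first part of (A.10).

The same expansion applies to $|Z(w_j''-w_j')|^2$ and $|Z(w_j'-w_j)|^2$. There are then no terms linear in $\Delta$, and the second part follows.

**Step 2: the term $\mathcal R$.** Expand $u$ and $\Delta$ in the cosine basis. Then $\mathcal R$ is a combination of two kinds of vectors:

- deterministic vectors with bounded entries, whose absolute coefficients sum to $O_P(\sqrt n\|u\|_*^2)=O_P(n^{-\epsilon})$;
- vectors $\tilde V(\cdot)$, whose absolute coefficients sum to $O_P(\|u\|_*)$.

Multiplication by $A^TA$ preserves both kinds, because $A^TA$ has bounded absolute row sums. Lemma A.4 and the union bound give $\langle Z(w_j''),A\mathcal R\rangle=o_P(\sqrt l)$.

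Bounding the $u_iu_{i+p}$ term by $C\sqrt n|u|_\infty^2$ instead, we get $\max_p|\mathcal R_p|=o_P(n^{-1/4})$. Hence $|A\mathcal R|^2=o_P(\sqrt l)$, and $Z(w_j'')+A\mathcal R$ satisfies (A.10).

**Step 3: the drift.** In $A\mathcal D$ we may replace $\beta$ by one and $\gamma$ by the original correlations. By Lemma A.1 the error has norm $o_P(1)$.

The total variation of $\Delta$ is $\mathrm{TV}\le[\Delta]_{c_n}/c_n+C|\Delta|_\infty$, and
$$\sum_i|\Delta_{i+k}-\Delta_i|\le\min(2n|\Delta|_n,\ k\,\mathrm{TV}).$$
So replacing $v_{i+k}$ by $v_i$ gives an error of squared norm $O_P\big(|\Delta|_n\mathrm{TV}\sum_kk\kappa_2(k)^2\big)=o_P(1)$.

In the bootstrap case, $\omega(i,k)\ne\omega(i,0)$ for at most $k$ indices $i$ per block. By Lemma A.2(c), applied given the data, replacing $\omega(i,k)$ by $\omega(i,0)$ gives an error of squared norm $O_P\big(m^{-1}\sum_kk^2\kappa_2(k)^2\big)=o_P(1)$.

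Condition (3.6) now yields, up to a vector of norm $o_P(1)$,
$$A\mathcal D=-\theta\,n^{-1/2}\sum_ig_j(i)\omega(i,0)v_i^2g_{j_0}(i).$$
For $\omega\equiv1$ this has the stated form. For random signs the scalar factor is $O_P(\sqrt m)$, by Lemma A.2(c).

**Step 4: centering.** For (3.2) we have $\mathbf Z_j=A\hat V(g_j)+\bar\rho\,\hat V_0(g_j)$. Use $\sum_ig_j(i)=0$, the cosine expansion, Lemma A.4 and (A.9) to obtain
$$\hat V_0(g_j)=V_0(g_j)+2n^{-1/2}\sum_ig_j(i)\Delta_i+o_P(1)=V_0(g_j-\mathcal Sg_j)+o_P(1)=o_P(1).$$
The last equality holds because $g_j-\mathcal Sg_j$ is a path of mass $O(c_n)$.

For (3.5) we have $\mathbf Z_j=A\hat V(w_j)-(\hat\rho-\bar\rho)\hat V_0(w_j)$. Since $\sum_i\hat X_i^4=O_P(n)$, Lemma A.2(c) gives $\hat V_0(w_j)=O_P(\sqrt m)$. Moreover,
$$\hat\rho-\bar\rho=\frac{\sqrt n}{\sum_i\hat X_i^2}\,\Pi A\hat V(1)-(I-\Pi)\bar\rho,\qquad |(I-\Pi)\bar\rho|=o(1/H).$$
Apply Steps 1–3 to the constant weight $1$ and the lags $k\le H$ in $\mathcal L$. They show that $\Pi A\hat V(1)$ is an $O_P(\sqrt n)$ multiple of $\Pi\theta$ plus a vector of norm $O_P(\sqrt H)$. Also $n^{-1}\sum_i\hat X_i^2\to1$ in probability, $Hm/n\to0$ and $m\le H^2$. The proposition follows. ∎

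### A.5 Proofs of Theorems 3.1 and 3.2

It suffices to find, within each subsequence, a further subsequence along which the claims hold. We may thus assume that $l=o(n)$ or $l/n\to\lambda>0$, and that $l$ is constant or tends to infinity.

Let $\nu^*=\max_j\nu_j$, and for $x\in C[0,1]$ put
$$\Psi_n(x)=\max_j\{x(j/n)-(\nu^*-\nu_j)/\sqrt l\}.$$
These functionals are 1-Lipschitz and vanish at zero. So we may assume that they converge to some $\Psi$, uniformly on compact sets. By Lemma A.2, we may also assume that $\nu_{\lfloor nt\rfloor}/l$ converges uniformly to a continuous function $\nu(t)$, with $\nu(0)=\nu(1)=0$ and $\max\nu>0$.

Let $\omega^0\equiv1$, let $\omega^1,\dots,\omega^B$ be the bootstrap arrays, and let $T^0,\dots,T^B$ be the corresponding statistics. Let $Q^b$ interpolate $Q_j(\omega^b)$. Proposition A.1 gives
$$\{(T^b)^2/n-\nu^*\}/\sqrt l=\Psi_n(Q^b)+o_P(1),\qquad b=0,\dots,B. \tag{A.11}$$
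The processes $Q^b$ are tight, uniformly in the signs. We determine their joint limit from their conditional cumulants given the signs. Convergence of these in probability suffices, since we can pass to almost surely convergent subsequences.

**Step 1: the case $l=o(n)$.** The term $V_0$ in $Q^b$ is negligible. By Lemma A.3, the joint cumulants equal the Gaussian ones up to $o(1)$.

Let $Q^G$ interpolate $(|\mathbf U_j|^2-\nu_j)/\sqrt l$. It is tight, and we may assume that it converges weakly to some $Q$. Its cumulants of order $r$ are bounded by $C^rr!$, so the finite-dimensional laws of $Q$ are determined by their moments.

By Lemma A.2(b), the cumulants of each $Q^b$ converge to those of $Q$. A mixed cumulant consists of traces that contain a matrix $\Sigma(\omega^bg_j,\omega^{b'}g_{j'})$ with $b\ne b'$. By Lemma A.2(c) this matrix has Frobenius norm $o_P(\sqrt l)$, so the mixed cumulant tends to zero. Hence $Q^0,\dots,Q^B$ converge jointly to independent copies of $Q$.

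**Step 2: the case $l/n\to\lambda>0$.** By Lemma A.3, all joint cumulants of order at least three tend to zero. It remains to compute covariances. By Lemma A.4, replacing $Z(w)$ with $(V_k(w))_{k\in\mathcal L}$ changes $\mathcal B$ by $O(1)$ in $L^2$, and we do so.

By (A.4) with $r=2$, only partitions with $e=0$ and $D=3$ matter. They have three or four cells.

- With three cells, both equations (A.3) must be trivial. Each quadruple then has a private cell $\{1,3\}$ or $\{2,4\}$.
- With four cells, all cells are pairs. Either each cell joins the two quadruples, or each quadruple has exactly one private cell. A private cell $\{1,4\}$ or $\{2,3\}$ makes the two equations independent, so that $D=2$.

Up to negligible terms, the covariance is therefore the sum of two classes of partitions: the 24 *matchings* between the quadruples, and the partitions in which each quadruple has exactly one private cell, equal to $\{1,3\}$ or $\{2,4\}$. A quadruple with a dummy cell occurs only in the second class.

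In the second class, the private cell replaces a pair of variables by its expectation. For $\omega\equiv1$, the sum over this class is thus $\Gamma_2(j,j')/l$. Inserting signs changes the quadratic form $\Lambda_j$ only where a block boundary separates $i$ from $i'$, or $i+k$ from $i'+k$. The change has variance $O(n/m)$. So the second class gives $\Gamma_2(j,j')/l+o(1)$ for all $b$ and $b'$.

The matchings give $\Gamma_1(j,j')/l$, with $F_j(x)$ multiplied by the signs of its two factors. For $b\ge1$ this product equals $R^b(x):=\prod_{s=1}^4R^b_{x_s}$, unless the lag is smaller than $m$. The exception concerns $O(n^2m)$ of the $O(n^3)$ points in the support of $F_j$. It is negligible because $\|\gamma\|\le C$.

Suppose $b=b'\ge1$. For a fixed $h=y-x$, we have $R^b(x)R^b(y)=1$ for all but $O(n^3|h|/m)$ points $x$ of the support. The sum is then $\Gamma_1(j,j')/l+o(1)$.

Suppose $b\ne b'$ and, say, $b\ge1$. The sum has the form $n^{-3}\sum_xR^b(x)z(x)$ over the support of $F_j$, with $z$ bounded and independent of $R^b$. Now $ER^b(x)R^b(x')=0$ unless $x_1$ shares its block with one of the seven other coordinates. This holds for $O(n^5m)$ pairs $(x,x')$, so the sum is $o_P(1)$.

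By Lemma A.1, truncation changes $\Gamma_1$ and $\Gamma_2$ by $o(n)$. Both kernels have increment variances at most $C|j-j'|$. Hence the Gaussian processes with covariances $\Gamma_1/l$ and $\Gamma_2/l$ are tight, and we may assume that they converge weakly to $N$ and $N'$. We conclude that
$$(Q^b)_{b=0}^B\Rightarrow(N'+N^b)_{b=0}^B, \tag{A.12}$$
where $N^0,\dots,N^B$ are independent copies of $N$, independent of $N'$. The interpolation of $G_j/\sqrt l$ converges to $N'+N^0$ as well.

**Step 3: $\operatorname{Var}N(t)>0$ for $0<t<1$.** Let $j=\lfloor nt\rfloor$. By (A4), $\Gamma_1(j,j)\ge\epsilon n^{-2}|\tilde F_j|^2$. For distinct $h,k\ge1$,
$$12\,\tilde F_j(i,i+h,i+k,i+h+k)=g_j(i)\{g_j(i+h)\mathbf 1(k\in\mathcal L)+g_j(i+k)\mathbf 1(h\in\mathcal L)\}. \tag{A.13}$$
Fix a positive $a<\min(t,\lambda)/4$ and take $i,h\le an$. If at least half of these $h$ lie outside $\mathcal L$, use them together with $k\in\mathcal L\cap[1,(1-2a)n]$. Otherwise take $h,k\in\mathcal L\cap[1,an]$. In both cases (A.13) is at least $(1-t)^2$ at a number of points of order $n^3$. The claim follows.

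**Step 4: absence of atoms.** Suppose first that $l$ is constant. Along a subsequence, $(\mathbf U_j)$ converges to a centered Gaussian process in $C([0,1],\mathbb R^l)$, which is non-zero by (A4). The norm of a non-zero centered Gaussian element of a separable Banach space has a continuous distribution (a consequence of Tsirel'son, 1975). So $\Psi(Q)$ has no atoms.

Now let $l\to\infty$. In Step 1 the limit $Q$ is then Gaussian. Since $\|\Sigma\|_F^2\ge(\operatorname{tr}\Sigma)^2/l$, its variance at $t$ is at least $2\nu(t)^2$. In that case put $N=Q$ and $N'=0$. In both regimes, $N$ has positive variance on the compact set $\mathcal T=\{t:\nu(t)\ge\frac12\max\nu\}$. For each continuous $x$ and large $n$, the maximum in $\Psi_n(x)$ is attained in $\mathcal T$.

Cover $\mathcal T$ by finitely many intervals $I$, with points $t_I$, on which the regression coefficient of $N(t)$ on $N(t_I)$ is at least $1/2$. Condition on the residual process of this regression. For any deterministic function $d$, the maximum of $N+d$ over a finite subset of $I$ then increases in $N(t_I)$ with slope at least $1/2$. So it falls in a given interval of length $\delta$ with probability at most $C\delta$, uniformly in $d$. Summing over $I$ and letting $n\to\infty$ shows that $\Psi(x+N)$ has no atoms, for every continuous $x$.

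**Step 5: conclusion.** By (A.11), the normalized statistic and its Gaussian counterpart converge to the same continuous law. Pólya's theorem gives Theorem 3.1.

The joint limit in (A.11) is exchangeable, and by Step 4 it has no ties. So the rank of $T^0$ is asymptotically uniform, which is the first claim of Theorem 3.2. The $B$-th moment of $P(T_n^*\ge\hat T_n\mid Y_1,\dots,Y_n)$ is the probability that all $B$ copies are at least $\hat T_n$. It tends to $1/(B+1)$ for every $B$, which proves the second claim. ∎

### A.6 Remaining proofs

**Proof of Theorem 3.3.** Let $j^*$ maximize $\nu_j$. Lemma A.2 gives $\nu_j\le Cl\min(j,n-j)/n$, so (A4) keeps $j^*/n$ away from $0$ and $1$. Hence $n^{-1}\langle g_{j^*},g_{j_0}\rangle\ge\epsilon$. By Lemma A.2(a) and (A.10), $\langle\theta,Z_{j^*}^\circ\rangle=O_P(|\theta|l^{1/4})$. Proposition A.1 now gives
$$\hat T_n^2/n\ge\nu^*+\epsilon n|\theta|^2-O_P\big(\sqrt l+\sqrt n|\theta|l^{1/4}\big)=\nu^*+\{\epsilon+o_P(1)\}\,n|\theta|^2.$$
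For the bootstrap, (A.1) and (A.10) bound $\langle\theta,Z_j^\circ\rangle$ and $\langle\Pi\theta,Z_j^\circ\rangle$ by $O_P(|\theta|(\log n+l^{1/4}))$, uniformly in $j$. Therefore
$$(T_n^*)^2/n\le\nu^*+O_P\big(\sqrt l+\sqrt m|\theta|(\log n+l^{1/4})+m|\theta|^2\big)=\nu^*+o_P(n|\theta|^2).\qquad∎$$

**The two claims in Section 3.** By (A.2) and Schur's product theorem,
$$\nu_j\ge\lambda_{\min}(\gamma)\,n^{-1}\sum_{k\in\mathcal L}\sum_{i\le n-k}g_j(i)^2-C.$$
Taking $j=\lfloor n/2\rfloor$ proves the statement after (A4).

For fixed $k$, Lemma A.5 gives $\sum_i(\nabla\hat\sigma)_i^2=o_P(1)$, and only boundedly many pairs $(i,i+k)$ straddle a split point. By the Cauchy–Schwarz inequality, $\sum_i|\hat X_i\hat X_{i+k}|\,|\hat\sigma_{i+k}/\hat\sigma_i-1|=o_P(\sqrt n)$. This proves the statement after (3.2).

**Proof of Corollary 4.1.** Here we use the untruncated quantities of Section 3, so $\gamma=I$ and (A4) holds. Let $\lambda=\lim l/n$ and $g_t(u)=\mathbf 1(u\le t)-t$. By (A.2),
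$$\nu_{\lfloor nt\rfloor}=n\int_0^\lambda\!\int_0^{1-x}g_t(u)^2\,du\,dx+O(1).$$
For $\lambda=1$ the integral is $t(1-t)^2$, with unique maximum $4/27$ at $t^*=1/3$. For $\lambda\le1/4$ it equals $\lambda\{t(1-t)-\lambda t^2/2\}$ on $[0,3/4]$ and is at most $3\lambda/16$ beyond. Its unique maximizer is then $t^*=1/(2+\lambda)$. In both cases $\Psi(x)=x(t^*)$.

We have $\Lambda_j=(l/n)\sum_x(f_j-\mathcal Sf_j)(x)X_x^2$. Since $f_j$ has bounded variation, $|f_j-\mathcal Sf_j|_1=O(nc_n)$, and so $\Gamma_2=o(n)$. Write $g=g_{t^*}$. By (A.13), $\Gamma_1(j,j)/n\to v_1+v_2$ at $j=\lfloor nt^*\rfloor$, where
$$v_1=2\int_0^\lambda\Big(\int_0^{1-x}g^2\Big)^2dx,\qquad v_2=4\int_0^1g(u)^2\!\!\iint\limits_{\substack{0\le x,y\le\lambda\\x+y\le1-u}}\!\!g(u+x)g(u+y)\,dx\,dy\,du.$$
Thus $(\hat T_n^2/n-\nu^*)/\sqrt n\Rightarrow N(0,v_1+v_2)$. On the other hand, (A.2) gives $\operatorname{Var}|\mathbf U_j|^2/n\to v_1$, and the higher normalized cumulants vanish. So $(\mathcal K_n^2-\nu^*)/\sqrt n\Rightarrow N(0,v_1)$.

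Let $\lambda\le1/4$. For $u\le1/2$ the inner integral in $v_2$ is a square. For $u>1/2$ it is positive, because $g$ is constant there. Hence $v_2>0$, which proves (ii).

Let $\lambda=1$. Then $\int_0^zg^2$ equals $4z/9$ for $z\le1/3$ and $(1+z)/9$ otherwise, so $v_1=336/6561$. The inner integral in $v_2$ equals $(1-u)^2/18$ for $u>1/3$. For $u=1/3-a$ with $a\ge0$ it equals $\frac{13}{18}a^2-\frac{10}{27}a+\frac2{81}$. So $v_2=4(4-10)/6561$, which proves (i). ∎
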